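\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\jj}{\mathrm j}
\newcommand{\sfn}{\mathsf n}
\newcommand{\sfq}{\mathsf q}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
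\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}

\begin{document}
\title{Inverse Linear Quadratic Gaussian Games: Sharp Limits on Typical-Case Transferability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how far the horizon dependence of transferability guarantees for inverse linear quadratic Gaussian games can be improved once exceptional games are set aside. We treat unconstrained $N$-agent games with horizon $T$ and time-varying costs without linear terms. Ren and Kamgarpour bound the cost value perturbation due to a small error $\epsilon$ in the costs and dynamics by $\epsilon\,e^{\cO(T^2)}$. For every $N\ge2$ and $1<\lambda<N+1$, we construct an open set of stable games whose dimension, radius and conditioning do not depend on $T$. For long horizons, every game in the set admits a cost error of any small size $\epsilon$ that perturbs a cost value by at least a constant times $\log(1+\epsilon\lambda^T)$. For a random game from the set, every method is likely to incur a constant error on known dynamics within distance $\lambda^{-T}$, even if it observes the expert policy exactly. Conversely, for a game drawn uniformly from any ball with bounded weights and equilibrium covariances, costs sampled from the posterior transfer with high probability. For small $\epsilon$, their error is at most $\epsilon(N+1)^T$ times a polynomial factor. Hence $N+1$ is the optimal base for randomly perturbed games.
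\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ cost} function recovered from demonstrations is useful mainly because it can be reused on another system. The recovered cost is not unique and is rarely exact. One therefore needs to know how much the system may change before the predicted behaviour becomes wrong. We study how the answer depends on the horizon in inverse linear quadratic Gaussian (LQG) games.

In a single-agent setting, small model errors have only a second-order effect on the linear quadratic cost \cite{Mania2019}. In inverse reinforcement learning, potential shaping leaves the optimal policy unchanged \cite{Ng1999}. This ambiguity can prevent transfer to a new transition law or discount factor \cite{Skalse2024}, while observing sufficiently different experts restores transfer across transition laws \cite{Schlaginhaufen2024}.

In multi-agent dynamic games, the costs consistent with a feedback Nash policy are described in \cite{Inga2019} for an infinite horizon and in \cite{Ren2025} for a finite one. The work closest to ours is that of Ren and Kamgarpour \cite{Ren2026}. They consider $N$ agents, a horizon $T$, parameters bounded by $\xi$, and a small error $\epsilon$ in the dynamics and the identified costs. Their Theorem~1 bounds the resulting cost value perturbation by
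\begin{equation}\label{eq:RK}
\cO\big(\epsilon\,T^6(N\xi^2)^{\cO(T^2)}\big).
\end{equation}
We know of no published lower bound that accompanies it. The proof multiplies worst-case norms along the coupled Riccati recursion. One could thus hope that the exponential factor disappears for stable games, for all but exceptional games, or with a better identification algorithm.

The coupled recursion has been examined as a dynamical system in \cite{Salizzoni2025,Salizzoni2026}, where simulations show saddle points, cycles and bounded non-convergent orbits. A saddle point amplifies errors only while the orbit stays near it, so it does not settle what happens in typical games. Chaos is also known in learning dynamics \cite{Galla2013}, but there it concerns the adjustment of strategies and not the equilibrium itself.

Our first contribution rules out the three hopes together. We build stable games in which one Riccati step multiplies an angle by $N+1$, and we make the expansion survive all small perturbations of the data. Our second contribution shows that no such construction can expand faster. One Riccati step multiplies the size of an algebraic representation of the equilibrium by about $N+1$, whatever the dimension, and this limits the sensitivity of most games.

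Specifically, for unconstrained games without linear cost terms, we prove the following.
\begin{itemize}
\item For $N\ge2$, $1<\lambda<N+1$ and large $T$, there is an open set of stable games, of horizon-independent dimension and radius, on which the constant multiplying $\epsilon$ in \eqref{eq:RK} must be at least of order $\lambda^T$ (see Theorem~\ref{thm:open}).
\item For a random game from this set, every method is likely to incur a constant error on dynamics within distance $\lambda^{-T}$, however many demonstrations it uses (see Theorem~\ref{thm:any}).
\item For a game drawn uniformly from a ball with bounded weights and equilibrium covariances, posterior sampling attains the constant $(N+1)^T$ with high probability, up to a polynomial factor (see Theorem~\ref{thm:upper} and Corollary~\ref{cor:rate}).
\end{itemize}

Several of our tools are borrowed. Agents that copy and combine the actions of others appear in \cite{Daskalakis2009}. The shadowing and distortion arguments are standard for expanding maps \cite{Katok1995}. Our indistinguishable costs are a form of potential shaping \cite{Ng1999}, and our target dynamics act like the change of discount in \cite{Skalse2024}. The upper bound is a smoothed analysis in the manner of \cite{Burgisser2008}. It combines a count of degree growth \cite{Bellon1999} with the tube estimate of \cite{Basu2023}.

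\textit{Notations:} We write $[a]=\{1,\dots,a\}$. The imaginary unit is $\jj$, and $\bbC$ is identified with $\bbR^2$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a collection of matrices, it is the largest norm of a member. The Lebesgue measure of $I\subset\bbR$ is $|I|$. The letters $c,C$ denote positive constants that do not depend on $T$ or $\epsilon$ and may change between lines.

\section{Inverse LQG game and the transfer error}\label{sec:setting}

The agents $i\in[N]$ share the dynamics
\begin{equation}\label{eq:dyn}
x_{t+1}=A_tx_t+\sum_{i=1}^NB_t^iu_t^i+\omega_t ,
\end{equation}
where $x_t\in\bbR^{n_x}$ and $u_t^i\in\bbR^{n_u}$. The initial state $x_0\sim\cN(0,\Sigma_0)$ and the noises $\omega_t\sim\cN(0,W_t)$ are independent. Under the policy $u_t^i=-K_t^ix_t$, agent $i$ pays
\begin{equation}\label{eq:cost}
\cJ^i(\gamma,K)=\bbE\sum_{t=0}^{T-1}\big(x_{t+1}^\top Q_{t+1}^ix_{t+1}+u_t^{i\top}R_t^iu_t^i\big).
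\end{equation}
Here $\gamma=(A,B,\theta)$ is the game, and $\theta$ collects the symmetric weights $Q_{t+1}^i,R_t^i$. The weights are \emph{admissible} if $Q_{t+1}^i\succeq0$ and $R_t^i\succ0$. This is the unconstrained model of \cite{Ren2026} with zero linear terms and zero initial mean.

We regard $\gamma$ as a point of $\bbR^p$, using the entries of $A,B$ and the upper triangles of the weights as coordinates. For fixed dimensions, $p$ is proportional to $T$. The Euclidean norm $\|\cdot\|_2$ of $\bbR^p$ satisfies $\|\gamma\|\le\sqrt2\|\gamma\|_2$ and $\|\gamma\|_2\le\sqrt p\,\|\gamma\|$. A \emph{ball} always means a Euclidean ball.

With $P_T^i=Q_T^i$, $Q_0^i=0$ and $F_t=A_t-\sum_iB_t^iK_t^i$, the coupled Riccati recursion is
\begin{subequations}\label{eq:ric}
\begin{align}
R_t^iK_t^i&=B_t^{i\top}P_{t+1}^iF_t,\label{eq:gain}\\
P_t^i&=Q_t^i+F_t^\top P_{t+1}^iF_t+K_t^{i\top}R_t^iK_t^i.\label{eq:value}
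\end{align}
\end{subequations}
Equation \eqref{eq:gain} is linear in $K_t$. Its matrix $\Phi_t$ has blocks $B_t^{i\top}P_{t+1}^iB_t^l$, with $R_t^i$ added when $l=i$. We call $\gamma$ \emph{regular} if every $\Phi_t$ is invertible, and we denote the solution by $K^*(\gamma)$. For admissible weights, it is the unique feedback Nash equilibrium \cite[Ch.~6]{Basar1998}, and
\begin{equation}\label{eq:eqcost}
\cJ^i(\gamma,K^*(\gamma))=\tr(P_0^i\Sigma_0)+\sum_{t=1}^T\tr(P_t^iW_{t-1}).
\end{equation}

In the inverse problem, we observe $A$, $B$ and $K^*(A,B,\theta^E)$, but not the expert costs $\theta^E$. We must then act on other dynamics $(A',B')$.

\begin{definition}\label{def:transfer}
The \emph{transfer error} of a policy $\widehat K$ in a regular game $\gamma'=(A',B',\theta^E)$ is
\[
\cE(\gamma',\widehat K)=\max_{i\in[N]}\big|\cJ^i(\gamma',K^*(\gamma'))-\cJ^i(\gamma',\widehat K)\big|.
\]
Costs $\widehat\theta$ are \emph{$\nu$-transferable to radius $\epsilon$} if, whenever $\|(A',B')-(A,B)\|\le\epsilon$, the games $\gamma'$ and $(A',B',\widehat\theta)$ are regular and $\cE(\gamma',K^*(A',B',\widehat\theta))\le\nu$.
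\end{definition}

The definition in \cite{Ren2026} is written without the absolute value, but the proof of \eqref{eq:RK} bounds $\cE$.

\begin{problem}\label{prob}
Find the smallest exponential rate in $T$ that a bound on the transfer error can have, if we may choose the identification method and discard a small fraction of the games in any given ball.
\end{problem}

Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:upper} gives the matching upper bound.

\section{Limits on the transferability of identified cost parameters}\label{sec:lower}

Throughout this section, $N\ge2$. We view one step of \eqref{eq:ric} as a map on tuples $V=(V^1,\dots,V^N)$ of symmetric matrices. Given stage data $(A,B,Q,R)$, we put $P^i=Q^i+V^i$, solve \eqref{eq:gain}, and define the \emph{stage map}
\[
\cR(V)^i=F^\top P^iF+K^{i\top}R^iK^i .
\]
It is rational in $V$ and the data, and it is defined whenever $\Phi$ is invertible. If $\cR_t$ has the data $(A_t,B_t,Q_{t+1},R_t)$, then $V_t=P_t-Q_t$ obeys $V_t=\cR_t(V_{t+1})$. Any part of the terminal weight may be moved from the data of $\cR_{T-1}$ into $V_T$.

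We first design a stage that multiplies an angle in Section~\ref{sec:stage}. We follow the angle over the horizon in Section~\ref{sec:prop}, and we derive the lower bounds in Section~\ref{sec:main}.

\subsection{A stage that multiplies an angle by $N+1$}\label{sec:stage}

Let $k=2N+1$, $n_u=4k$ and $n_x=2k^2$. The state is $x=(v,v^\circ,u^\circ)\in\bbR^k\times\bbR^k\times\bbR^{Nn_u}$. We call
\[
v=(a,y_1,\dots,y_N)\in\bbR\times\bbC^N
\]
the \emph{core}, and we write $V_c^i$ for the core block of $V^i$. The components of any $g\in\bbR^k$ are denoted by $g_a$ and $g_{y_i}$. A number $z\in\bbC$ is stored in the tuple $\Gamma(z)$ given by
\[
x^\top\Gamma^i(z)x=|za+y_i|^2 .
\]
We write $\Gamma_\phi=\Gamma(e^{\jj\phi})$, with primes for derivatives in $\phi$. These tuples form a circle $\cC$.

Let $m=\lceil N/2\rceil$ and $d\in\{2m,N+1\}$. Our aim is a stage that sends $\Gamma(z)$ approximately to $\Gamma(h_d(z))$, where
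\[
h_d(z)=\begin{cases}(z/\bar z)^m,& d\text{ even},\\ z\,(z/\bar z)^m,& d\text{ odd}.\end{cases}
\]
In both cases $h_d(e^{\jj\phi})=e^{\jj d\phi}$. For even $d$, the map also resets the modulus to one.

A \emph{query} is a tuple $\sfq=(\tilde v,g^1,\dots,g^N)$ of vectors in $\bbR^k$. It consists of a probe $\tilde v=(\tilde a,\tilde y_1,\dots,\tilde y_N)$ and one report $g^i$ per agent. Define
\[
e_0=g^1_{y_1}-\tilde y_1,\qquad e_i=-\jj\,g^i_{y_i},\quad i\in[N].
\]
Group the last $2m$ of $e_0,\dots,e_N$ into consecutive pairs. If the $l$th pair is $(e,e')$, set
\[
\beta_l^+=e+\jj e',\qquad \beta_l^-=\bar e+\jj\bar e' .
\]
These quantities are real-linear in $\sfq$. For $a\in\bbR$, we impose
\begin{subequations}\label{eq:S}
\begin{align}
&g_a^i=0,\quad i\in[N],\label{eq:Sa}\\
&\beta_{l+1}^-=\beta_l^+,\quad l\in[m-1],\\
&\beta_1^-=a\ \text{ if $d$ is even},\quad \beta_1^-=e_0\ \text{ if $d$ is odd},\\
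&\tilde a=a\ \text{ if $N$ is even}.
\end{align}
\end{subequations}
These are exactly $k$ real linear equations, which we write as $\mathsf S_d(\sfq,a)=0$.

\begin{example}
\textit{For two agents there is one pair, $(e_1,e_2)$. Suppose the reports are $g^i=\Gamma_c^i(z)\tilde v$ with $z\ne0$. Then \eqref{eq:Sa} makes $e_1$ and $e_2$ real multiples of $z$, so $\beta_1^+=(z/\bar z)\beta_1^-$. Moreover $e_0=za$. Hence $\beta_1^+$ equals $(z/\bar z)a$ for $d=2$ and $(z^2/\bar z)a$ for $d=3$.}
\end{example}

We now make the agents solve \eqref{eq:S} in equilibrium. Agent $i$ chooses $u^i=(g^i,w^i,\hat g^i,\hat w^i)\in(\bbR^k)^4$. The last two blocks are meant to copy $(g^{i-1},w^{i-1})$, with indices taken modulo $N$. The joint input determines the query
\[
\sfq(u)=(\tilde v(u),g^1,\dots,g^N),\qquad \tilde v(u)=w^1-\textstyle\sum_lg^l .
\]
Let $\sfq^i(u)$ be the same expression with $(g^i,w^i)$ replaced by the copy $(\hat g^{i+1},\hat w^{i+1})$. Since $N\ge2$, it does not depend on $u^i$. Put $\mathsf G(\sfq,a)=\tilde v+\sum_lg^l+\mathsf S_d(\sfq,a)$. For $\rho>0$, define
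\begin{align}
\ell^i(v,u)={}&|\beta_m^+(\sfq^i(u))+y_i|^2+\rho^2\|g^i\|^2\notag\\
&+\|w^i-\mathsf G(\sfq^i(u),a)\|^2\notag\\
&+\|\hat g^i-g^{i-1}\|^2+\|\hat w^i-w^{i-1}\|^2.\label{eq:ell}
\end{align}
The \emph{reference stage of degree $d$} is
\begin{equation}\label{eq:ref}
\begin{gathered}
Ax+\textstyle\sum_iB^iu^i=(\rho\,\tilde v(u),\ \rho^2v,\ \rho^2u),\\
x^\top Q^ix=\rho^{-4}\ell^i(v^\circ,u^\circ),\qquad R^i=0 .
\end{gathered}
\end{equation}
Its weights are positive semidefinite. We make them definite in Section~\ref{sec:main}.

\begin{lemma}\label{lem:stage}
There are a compact neighbourhood $\cU$ of $\cC$ and real-analytic maps $\zeta_d:\cU\to\bbC$ such that $\zeta_d(\Gamma(z))=h_d(z)$ for $\Gamma(z)\in\cU$ and the following holds. For all small $\rho>0$, the stage \eqref{eq:ref} has an invertible $\Phi$ at every $V\in\cU$. As $\rho\to0$, its stage map converges to $\Gamma\circ\zeta_d$ in $C^2(\cU)$, and $F\to0$ uniformly on $\cU$.
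\end{lemma}

The report $g^i$ affects its owner only through terms of order $\rho^2$, and minimizing them gives $g^i\approx V_c^i\tilde v$. The copies then pass this information into the first term of \eqref{eq:ell}, which has order one. Appendix~\ref{app:stage} contains the proof.

\subsection{Cost value perturbation over the horizon}\label{sec:prop}

We fix a period $L\ge1$ and use the degrees
\[
d_t=\begin{cases}2m,& L\text{ divides }t,\\ N+1,&\text{otherwise}.\end{cases}
\]
Their geometric mean $\bar d=(2m(N+1)^{L-1})^{1/L}$ tends to $N+1$ as $L$ grows. The stages of degree $2m$ pull the recursion back to $\cC$, so perturbations do not accumulate.

A curve $V+sZ$, with $s$ in a compact interval $I$, is an \emph{$\eta_0$-segment} if $\|V-\Gamma_0\|\le\eta_0$, $\|Z-\Gamma_0'\|\le\eta_0$ and $I\subset[-\eta_0,\eta_0]$.

\begin{lemma}\label{lem:expand}
For every small $\eta>0$ there are $\eta_0\in(0,1/2)$ and $C$ with the following property. Let $\tau\ge1$, let $V_\tau(s)$ be an $\eta_0$-segment, and let each $\cR_t$ be within $\eta_0$ of $\Gamma\circ\zeta_{d_t}$ in $C^2(\cU)$. Then the curves $V_t=\cR_t(V_{t+1})$, $0\le t<\tau$, remain in $\cU$. They have the form
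\[
V_t(s)=\Gamma_{\phi_t(s)}+\sfn_t(\phi_t(s)),\qquad \phi_t=f_t(\phi_{t+1}),
\]
with real angles $\phi_t$ such that $1/2\le d\phi_\tau/ds\le2$ and
\begin{equation}\label{eq:expand}
\begin{gathered}
\|\sfn_t\|\le\eta,\quad\|\sfn_t'\|\le\eta,\quad|f_t(\phi)-d_t\phi|\le\eta,\\
f_t'\ge(1-\eta)d_t,\quad|f_t''|\le C .
\end{gathered}
\end{equation}
The representation of $V_t$ and the bounds on $\sfn_t$ also hold for $t=\tau$.
\end{lemma}

The proof is in Appendix~\ref{app:expand}. Next, we choose covariances that make the angle visible in the cost values. Let $\Sigma\succ0$ be the identity, except that the covariance of $a$ with $\re y_1$ and with $\im y_2$ is $1/2$. We take $\Sigma_0=4\Sigma$ and $W_t=\Sigma$. The real-linear functional
\[
H(V)=\tr(V^1\Sigma)+\jj\tr(V^2\Sigma)
\]
satisfies $H(\Gamma_\phi)=3+3\jj+e^{\jj\phi}$. By \eqref{eq:eqcost}, the equilibrium costs of the first two agents are given by
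\begin{equation}\label{eq:complexcost}
\cJ^1+\jj\cJ^2=4H(P_0)+\sum_{t=1}^TH(P_t).
\end{equation}

\begin{proposition}\label{prop:cost}
In Lemma~\ref{lem:expand}, take $\eta$ sufficiently small, put $\lambda_1=(1-\eta)\bar d$, and define
\[
G(s)=4H(V_0(s))+\sum_{t=1}^{\tau}H(V_t(s)).
\]
The following statements hold with constants independent of $\tau$, the segment and the maps $\cR_t$.

\textnormal{(i)} $\diam G(I)\ge c\log(1+|I|\lambda_1^\tau)$.

\textnormal{(ii)} If $|I|\lambda_1^\tau\ge2$, then the preimage under $G$ of any disc of radius $\nu$ has measure at most $C\nu|I|$.
\end{proposition}

Part (i) shows that some perturbation changes the costs substantially. Part (ii) shows that no single prediction of the costs is accurate for many perturbations. Both are proved in Appendix~\ref{app:cost}.

\subsection{Lower bounds on an open set of stable games}\label{sec:main}

We can now state the first lower bound.

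\begin{theorem}\label{thm:open}
Let $N\ge2$ and $1<\lambda<N+1$. Take $n_x=2(2N+1)^2$, $n_u=8N+4$ and the covariances above. There are constants $r\in(0,1)$ and $\xi,c,T_0>0$, depending only on $N$ and $\lambda$, and for each $T\ge T_0$ a game $\bar\gamma_T$, such that the following holds.

\textnormal{(i)} Every game with $\|\gamma-\bar\gamma_T\|\le2r$ is regular. Its weights have eigenvalues in $[r,\xi]$, and
\[
\|A_t\|,\|F_t\|\le\tfrac12,\qquad \|B_t^i\|,\|K_t\|,\|P_t^i\|,\|\Phi_t^{-1}\|\le\xi .
\]

\textnormal{(ii)} For every $\gamma=(A,B,\theta^E)$ with $\|\gamma-\bar\gamma_T\|\le r$ and every $\epsilon\in(0,r]$, there are costs $\widehat\theta$ with $\|\widehat\theta-\theta^E\|\le\epsilon$ and
\[
\cE\big(\gamma,K^*(A,B,\widehat\theta)\big)\ge c\log(1+\epsilon\lambda^T).
\]
They differ from $\theta^E$ only in the terminal weights.

Apart from its terminal weights, $\bar\gamma_T$ is periodic in time, and it is time-invariant if $\lambda<2\lceil N/2\rceil$.
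\end{theorem}

For $\epsilon\le\lambda^{-T}$, the lower bound is at least $c\epsilon\lambda^T/2$, which is directly comparable with \eqref{eq:RK}. For fixed $\epsilon$, it grows linearly in $T$ with a slope that does not depend on $\epsilon$. Thus the long-run error per stage does not vanish with the identification error.

\begin{proof}
Choose $L$ with $\bar d>\lambda$, taking $L=1$ if $\lambda<2m$. Choose $\eta$ small enough for Proposition~\ref{prop:cost} and such that $\lambda_1>\lambda$. Lemma~\ref{lem:expand} then gives $\eta_0$. By Lemma~\ref{lem:stage}, we can fix $\rho$ so that the reference stage maps are within $\eta_0/2$ of their limits and $\|A\|,\|F\|\le1/4$ on $\cU$.

Since $\cU$ is compact, there is an $r>0$ with the following property. All stage data within $5r$ of a reference stage have a uniformly bounded $\Phi^{-1}$ on $\cU$, satisfy $\|A\|,\|F\|\le1/2$, and give a stage map within $\eta_0$ of the limit. Any smaller $r$ also works, and Appendix~\ref{app:any} imposes one further smallness condition.

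To obtain $\bar\gamma_T$, use the reference stage of degree $d_t$ at time $t$, add $3r$ times the identity to every weight, and add $\Gamma_0^i$ to $Q_T^i$. For games near $\bar\gamma_T$, we treat this last term as $V_T=\Gamma_0$.

(i) The weights are at least $r$ times the identity, and all stage data are within $5r$ of the reference. Lemma~\ref{lem:expand} keeps every $V_t$ in $\cU$, which gives the remaining bounds.

(ii) Let $\gamma_s$ be $\gamma$ with $s\Gamma_0'$ added to the terminal weights. We take $s\in I=[0,c_0\epsilon]$, where $c_0=\min\{\eta_0,1/\|\Gamma_0'\|\}$. Then $V_T(s)=\Gamma_0+s\Gamma_0'$ is an $\eta_0$-segment. By \eqref{eq:complexcost}, the equilibrium value of $\cJ^1+\jj\cJ^2$ in $\gamma_s$ is $G(s)$ plus a constant.

Since $\|F_t\|\le1/2$, the covariance of $x_T$ under $K^*(\gamma_s)$ is bounded. Evaluating this policy in $\gamma$ instead of $\gamma_s$ therefore changes each cost by at most $C\epsilon$. Some $s\in I$ has $|G(s)-G(0)|\ge\frac12\diam G(I)$, so Proposition~\ref{prop:cost}(i) gives
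\[
\cE(\gamma,K^*(\gamma_s))\ge c\log(1+\epsilon\lambda^T)-C\epsilon .
\]
By concavity, $\log(1+\epsilon\lambda^T)\ge\epsilon T\log\lambda$. The last term is thus absorbed for $T\ge T_0$.
\end{proof}

\noindent\textbf{Example 1 (continued):} \textit{With two agents, angle doubling alone gives every $\lambda<2$ around a time-invariant game. Nineteen tripling stages per doubling stage give $\bar d=3(2/3)^{1/20}$, which allows $\lambda=2.9$.}

Theorem~\ref{thm:open} places an adversarial error in the costs. A good algorithm might conceivably avoid such errors, so we now allow any algorithm. A \emph{method} is a measurable, possibly randomized, map from $(A,B,K^*(\gamma))$ and the target dynamics to a policy $\widehat K$. It may depend on the law of $\gamma$ and on the covariances. A method can simulate any number of demonstrations. Running \cite[Algorithm~1]{Ren2026} and solving the identified game is one example.

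\begin{theorem}\label{thm:any}
The constants in Theorem~\ref{thm:open} can be chosen so that the following also holds. Fix $\sigma\in(0,r/2]$ and $\delta\in(0,1)$, let $T$ be sufficiently large, and let $\lambda^{-T}\le\epsilon\le r$. Draw $\gamma=(A,B,\theta^E)$ uniformly from the ball of radius $\sigma$ around $\bar\gamma_T$, and take the target game
\[
\gamma'=\big((1+\epsilon)A,\,B,\,\theta^E\big).
\]
Then every method satisfies $\cE(\gamma',\widehat K)>c\delta$ with probability at least $1-\delta$.
\end{theorem}

The target is known to the method, and it lies within distance $\epsilon$ because $\|A\|\le1/2$. In particular, more demonstrations cannot remove the exponential factor from the sample-based guarantee \cite[Corollary~1]{Ren2026}. We outline the argument here and give it in full in Appendix~\ref{app:any}.

\begin{proof}[Proof sketch]
Add to agent $i$'s terminal cost a quadratic term that its last input cannot influence, and subtract the predicted value of that term one stage earlier. This produces a line of costs with the same equilibrium, so the position on the line is not observed. On the target dynamics, the two terms fail to cancel by an amount of order $\epsilon$. We choose them so that the remainder is nearly tangent to $\cC$, and we apply Proposition~\ref{prop:cost}(ii).
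\end{proof}

\section{Transferability in randomly perturbed games}\label{sec:upper}

We now show that the base $N+1$ cannot be raised. In this section, the dimensions and covariances are arbitrary.

\subsection{Algebraic degree of the equilibrium}

We call \emph{moments} the upper triangular entries of the equilibrium covariances of $x_1,\dots,x_T$ and of each $u_t^i$. There are at most $p$ moments.

\begin{lemma}\label{lem:degree}
Let $D=8p(N+1)^T$. There is a nonzero polynomial $\Delta$ on $\bbR^p$ of degree at most $D$ such that $\gamma$ is regular exactly when $\Delta(\gamma)\ne0$. Every moment equals $f/\Delta$ for a polynomial $f$ of degree at most $D$.
\end{lemma}

Applying Cramer's rule at each stage would give a base that grows with the input dimension. We instead represent the whole equilibrium by one linear system. Each step needs one copy of the previous system, shared by all agents, and one transposed copy per agent. These $N+1$ copies correspond to $e_0,\dots,e_N$ in Section~\ref{sec:stage}. The details are in Appendix~\ref{app:degree}.

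\subsection{Transferability to neighbouring dynamics}

We use the following case of \cite[Theorem~1.1]{Basu2023}. Let $\gamma$ be uniform on a ball of radius $\sigma$ in $\bbR^p$, and let $\mathcal Z$ be the real zero set of a nonzero polynomial of degree at most $D$. For every $h>0$, the Euclidean distance satisfies
\[
\Pr\big(\operatorname{dist}(\gamma,\mathcal Z)\le h\big)\le\frac{16pDh}{\sigma}\Big(1+\frac{(4D+1)h}{\sigma}\Big)^{p-1}.
\]
If $pDh/\sigma\le1/21$, the last factor is at most $e^{5/21}<21/16$. Hence, for all $h>0$,
\begin{equation}\label{eq:tube}
\Pr\big(\operatorname{dist}(\gamma,\mathcal Z)\le h\big)\le21\,pDh/\sigma .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\gamma=(A,B,\theta^E)$ be uniform on a ball of radius $\sigma$ whose games have admissible weights of norm at most $\xi$. Let $\theta^{id}$ be either $\theta^E$ or a sample from the conditional law of $\theta^E$ given $(A,B,K^*(\gamma))$. Fix $M>0$, $\delta\in(0,1)$ and $0<\epsilon\le1/\kappa$, where
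\[
\kappa=\frac{2016\,p^{7/2}}{\sigma\delta}\,(N+1)^T .
\]
With probability at least $1-\delta$, the following implication holds. If the moments of $\gamma$ have absolute value at most $M$, then all admissible $\widehat\theta$ with $\|\widehat\theta-\theta^{id}\|\le\epsilon$ are $\nu$-transferable to radius $\epsilon$, where
\[
\nu=4p\,\xi M\kappa\,\epsilon .
\]
\end{theorem}

Unlike in \eqref{eq:RK}, the bound $\xi$ does not enter the base. No bound on $\Phi_t^{-1}$ is assumed.

\begin{proof}
Put $\mu=M\kappa\epsilon\le M$. Consider $\Delta$ together with the polynomials $f-l\mu\Delta$, where $f/\Delta$ is a nonconstant moment and $l$ is an integer with $|l|\le M/\mu+1$. These polynomials are nonzero, and there are at most $6pM/\mu$ of them. Call a game \emph{good} if its Euclidean distance to all their zero sets exceeds $\sqrt p\,\epsilon$. By \eqref{eq:tube}, the probability that $\gamma$ is not good is at most
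\[
\frac{6p}{\kappa\epsilon}\cdot\frac{21p\cdot8p(N+1)^T\sqrt p\,\epsilon}{\sigma}=\frac\delta2 .
\]
The game $\gamma^{id}=(A,B,\theta^{id})$ has the same law as $\gamma$. Almost surely it also has the same equilibrium, and hence the same moments. With probability at least $1-\delta$, both games are good.

Suppose they are good and their moments are bounded by $M$. On the ball of radius $\sqrt p\,\epsilon$ around either game, all games are regular, and each nonconstant moment stays between two consecutive multiples of $\mu$. These balls contain $(A',B',\theta^E)$ and $(A',B',\widehat\theta)$, respectively. The moments of these two games thus differ by at most $2\mu$. Finally, the cost \eqref{eq:cost} with weights $\theta^E$ is a sum of at most $2p$ moments with coefficients bounded by $\xi$. The transfer error is therefore at most $4p\xi\mu$.
\end{proof}

Combining the two directions answers Problem~\ref{prob}. Consider a sequence of balls $\cB_T$ of admissible games, one for each horizon. We call it \emph{bounded} if $N$, the dimensions and the radius are fixed, and the weights and moments of its regular games are bounded independently of $T$. Draw $\gamma$ uniformly from $\cB_T$. Let $\epsilon_T(\nu)$ be the supremum of the radii to which some rule can compute $\nu$-transferable costs from $(A,B,K^*(\gamma))$ with probability at least $1/2$. The rule may be randomized.

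\begin{corollary}\label{cor:rate}
Let $N\ge2$. Every bounded sequence and every $\nu>0$ satisfy
\[
\liminf_{T\to\infty}\epsilon_T(\nu)^{1/T}\ge\frac1{N+1}.
\]
For every $\lambda\in(1,N+1)$, there are a bounded sequence and a $\nu>0$ such that $\epsilon_T(\nu)\le\lambda^{-T}$ for all large $T$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:upper} with $\delta=1/2$, since $p=\cO(T)$. The balls in Theorem~\ref{thm:any} form a bounded sequence by Theorem~\ref{thm:open}(i). For the second claim, apply Theorem~\ref{thm:any} with $\delta=1/4$ and $\epsilon=\lambda^{-T}$, and take $\nu=c/4$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} makes no claim about the discarded games, or about the particular costs selected by \cite[Algorithm~1]{Ren2026}. We also do not claim that posterior sampling is efficient. The lower bounds show that the rate is approached on some balls, not on every ball. Their constants come from compactness arguments, and we have not estimated them.
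\end{remark}

\section{Conclusion}
We studied the horizon dependence of transferability in unconstrained inverse LQG games with purely quadratic costs. Stability, definite weights, exact observation of the policy and a random perturbation of the game do not together prevent an exponential loss. For randomly perturbed games with bounded weights and moments, the best base valid in all dimensions is exactly $N+1$ for $N\ge2$ agents. For even $N$, our games approach this base with periodic data, and we do not know whether time-invariant data suffice. The sharp base in small state dimensions, and with randomly perturbed linear cost terms, also remains open.

\appendices

\section{Proof of Lemma~\ref{lem:stage}}\label{app:stage}

\textit{(Solving the query equations).} Let $z\ne0$ and $g^i=\Gamma_c^i(z)\tilde v$. Then
\[
g^i_{y_i}=z\tilde a+\tilde y_i,\qquad g_a^i=\re(\bar z\,g^i_{y_i})=-\im(\bar ze_i),
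\]
and $e_0=z\tilde a$. Hence \eqref{eq:Sa} holds exactly when $e_i=z\alpha_i$ with real $\alpha_i$. With $\alpha_0=\tilde a$, the probes that satisfy \eqref{eq:Sa} correspond bijectively to the vectors $(\alpha_0,\dots,\alpha_N)\in\bbR^{N+1}$.

If the $l$th pair is $(z\alpha,z\alpha')$, then
\[
\beta_l^+=z(\alpha+\jj\alpha'),\qquad\beta_l^-=\bar z(\alpha+\jj\alpha').
\]
So $\beta_l^-$ can be prescribed freely, it determines the pair, and $\beta_l^+=(z/\bar z)\beta_l^-$. When $N$ is even, $e_0$ is unpaired and is fixed by $\tilde a=a$. The remaining equations in \eqref{eq:S} determine the pairs one after another. The solution is therefore unique, and $\beta_m^+=h_d(z)a$.

It follows that the square system
\begin{equation}\label{eq:ideal}
\mathsf S_d\big((\tilde v,V_c^1\tilde v,\dots,V_c^N\tilde v),a\big)=0
\end{equation}
in $\tilde v$ is invertible for $V\in\cC$. It remains invertible on a compact neighbourhood $\cU$ of $\cC$, which we take common to both degrees. Its solution has $\beta_m^+=\zeta_d(V)a$, and this defines the analytic map $\zeta_d$. We also take $\cU$ small enough that the $y_1$-component of the first column of $V_c^1$ does not vanish on it. For $V=\Gamma(z)$, this component is $z$.

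\textit{(The stage equilibrium).} For the data \eqref{eq:ref}, equation \eqref{eq:gain} says that $u=-Kx$ makes
\begin{equation}\label{eq:objective}
\ell^i(v,u)+\rho^2\,(\tilde v(u),\rho v,\rho u)^\top V^i\,(\tilde v(u),\rho v,\rho u)
\end{equation}
stationary in $u^i$, for each $i$. Recall that $\sfq^i(u)$ does not involve $u^i$. After dividing the condition for $g^i$ by $\rho^2$, we obtain
\begin{align*}
g^i&=V_c^i\tilde v(u)+\cO(\rho),& \hat g^i&=g^{i-1}+\cO(\rho^3),\\
w^i&=\mathsf G(\sfq^i(u),a)+\cO(\rho^2),& \hat w^i&=w^{i-1}+\cO(\rho^3).
\end{align*}
Each remainder is linear in $(v,u)$, with coefficients that are polynomial in $(\rho,V)$.

At $\rho=0$, the copies are exact, so $\sfq^i(u)=\sfq(u)$. Since $\mathsf G(\sfq(u),a)=w^1+\mathsf S_d(\sfq(u),a)$, the condition for $w^1$ becomes \eqref{eq:ideal}. This determines $\tilde v$, then each $g^i$, and then $w^1=\tilde v+\sum_lg^l$. The other conditions give $w^i=w^1$ and the copies. The rescaled system is thus invertible at $\rho=0$ for all $V\in\cU$.

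By compactness, it is invertible for all small $|\rho|$, and $K$ is jointly analytic in $(\rho,V)$ near $\{0\}\times\cU$. For $\rho>0$, its matrix is $\Phi$ with some rows rescaled, so $\Phi$ is invertible. The value of \eqref{eq:objective} at the solution is $x^\top\cR(V)^ix$. It is also jointly analytic, and at $\rho=0$ it equals $|\zeta_d(V)a+y_i|^2$. This proves the convergence in $C^2(\cU)$. Since $K$ stays bounded, \eqref{eq:ref} gives $F=\cO(\rho)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:expand}}\label{app:expand}

The \emph{angle} of $V\in\cU$ is the argument of the $y_1$-component of the first column of $V_c^1$. The angle of $\Gamma_\phi$ is $\phi$. A $C^2$ curve along which the angle has a positive derivative can be written as $\Gamma_\phi+\sfn(\phi)$. We call $(\phi\bmod2\pi,\sfn,\sfn',\sfn'')$ its \emph{jet} at a point. Let $\cK_\varrho$ be the compact set of jets with
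\[
\|\sfn\|\le\varrho,\qquad\|\sfn'\|\le\varrho,\qquad\|\sfn''\|\le1+\|\Gamma_0''\| .
\]
When a map is applied to the curve, let $f(\phi)$ be the angle of the image. By the chain rule, $f\bmod2\pi$, $f'$ and $f''$ depend continuously on the original jet and on the map in the $C^2$ topology. So does the jet of the image, as long as $f'>0$. We call the maps $\Gamma\circ\zeta_d$ \emph{ideal}.

\textit{(Bounds over at most $L+1$ stages).} An ideal map sends $\Gamma_\phi$ to $\Gamma_{d\phi}$. Starting from a jet in $\cK_0$, any sequence of ideal maps therefore gives $\sfn=\sfn'=0$, $f\equiv d\phi\pmod{2\pi}$ and $f'=d$ at each stage. There are finitely many such sequences of length at most $L+1$. By continuity and compactness, there are $\eta_1\in(0,\eta)$, $\eta_0>0$ and $C$ with the following property. From any jet in $\cK_{\eta_1}$, and under maps within $\eta_0$ of the ideal ones, the next $L+1$ images lie in the interior of $\cU$ and satisfy \eqref{eq:expand}, with angles read modulo $2\pi$.

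\textit{(Return to $\cK_{\eta_1}$).} Going backward from stage $\tau-1$, divide the stages into blocks. Each block ends at the first multiple of $L$ at which it contains at least two stages. A block has at most $L+1$ stages, and at most the stage $t=0$ is left over.

For ideal maps, the next-to-last stage of a block produces a tuple of the form $\Gamma(z)$. The last stage has degree $2m$, and $|h_{2m}(z)|=1$. The image curve thus lies in $\cC$, and its jet has $\sfn=\sfn'=\sfn''=0$. This holds for every initial jet in the compact set $\cK_{\eta_1}$. After decreasing $\eta_0$, each perturbed block therefore maps $\cK_{\eta_1}$ into itself. Induction over the blocks gives \eqref{eq:expand} at all stages.

\textit{(The initial curve).} Along $\Gamma_0+s\Gamma_0'$, the angle is $\arctan s$. At $s=0$, we get $d\phi/ds=1$, $\sfn=\sfn'=0$ and $\sfn''=-\Gamma_0''$. After decreasing $\eta_0$ again, every $\eta_0$-segment has its jets in $\cK_{\eta_1}$ and satisfies $1/2\le d\phi/ds\le2$.

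Finally, $\phi_t-d_t\phi_{t+1}$ is continuous in $s$ and stays within $\eta$ of $2\pi\mathbb Z$. We can thus choose the real lifts successively so that it stays within $\eta$ of zero. \hfill$\square$

\section{Proof of Proposition~\ref{prop:cost}}\label{app:cost}

Let $\chi=1-\cos(2\pi/(2N+1))$. We take $\eta$ so small that
\[
\eta(1+\|H\|)\le\min\{1/10,\ \chi/4\},
\]
where $\|H\|$ is the operator norm. Then $f_t'\ge1.8$. Among any $n$ consecutive stages, at most $n/L+1$ are multiples of $L$. The product of their degrees is thus at least $\frac{2m}{N+1}\bar d^{\,n}\ge\bar d^{\,n}/2$. With $q=|I|\lambda_1^\tau$, it follows that
\begin{equation}\label{eq:length}
|\phi_t(I)|\ge q\lambda_1^{-t}/4 .
\end{equation}

\subsection{A local estimate}
Regard $G$ as a function of $\phi_0$. We have $0<d\phi_t/d\phi_0\le1.8^{-t}$ and $\sum_{t\ge1}1.8^{-t}=1.25$. Hence
\[
\Big|\frac{dG}{d\phi_0}-4\jj e^{\jj\phi_0}\Big|\le0.4+1.1\cdot1.25<1.8 .
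\]
For $|h|\le1$, we also have $4|e^{\jj h}-1|\ge8\sin(1/2)|h|\ge3.8|h|$. Whenever $|\phi_0(s)-\phi_0(s')|\le1$, we conclude that
\begin{equation}\label{eq:local}
|G(s)-G(s')|\ge2|\phi_0(s)-\phi_0(s')| .
\end{equation}

\subsection{Proof of part (i)}
By \eqref{eq:length} and \eqref{eq:local}, $\diam G(I)\ge2\min\{1,q/4\}$. This proves the claim on any bounded range of $q$. It remains to obtain logarithmic growth for $q\ge32$.

Let $n=\lfloor\log_{\lambda_1}(q/32)\rfloor$. Then $n<\tau$ because $|I|\le1$, and $|\phi_n(I)|\ge8$. Put $\Lambda_n=1$, $\Lambda_t=d_t\cdots d_{n-1}$ for $t<n$, and $\psi=\phi_0/\Lambda_0$. By \eqref{eq:expand}, $|\phi_l/\Lambda_l-\phi_{l+1}/\Lambda_{l+1}|\le\eta/\Lambda_l$. Summing over $l<t$ and using $\Lambda_l\ge2^{t-l}\Lambda_t$ gives
\begin{equation}\label{eq:shadow}
|\phi_t-\Lambda_t\psi|\le\eta,\qquad0\le t\le n .
\end{equation}
In particular, the interval $\psi(I)$ has length at least $8-2\eta>2\pi$. We can thus choose $s,s'\in I$ with $|\psi(s)-\psi(s')|\le2\pi$ and
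\[
\psi(s)\equiv0,\qquad\psi(s')\equiv\frac{2\pi}{2N+1}\pmod{2\pi}.
\]
Each $d_t$ equals $N$ or $N+1$, so $\Lambda_t$ is coprime to $2N+1$. Therefore $\cos(\Lambda_t\psi(s))=1$ and $\cos(\Lambda_t\psi(s'))\le1-\chi$. For $t\le n$, \eqref{eq:shadow} yields
\[
\re\big(H(V_t(s))-H(V_t(s'))\big)\ge\chi-2\eta(1+\|H\|)\ge\chi/2 .
\]
Also $|\phi_n(s)-\phi_n(s')|\le7$, so the terms with $t>n$ change $G$ by at most $1.1\cdot7\cdot1.25<10$ in total. Hence $\diam G(I)\ge\chi n/2-10$, as required.

\subsection{Proof of part (ii)}
By \eqref{eq:length}, $|\phi_0(I)|\ge1/2$. Divide $I$ into intervals on each of which $\phi_0$ increases by an amount in $[1/2,1]$. On one such interval, $\phi_{t+1}$ varies by at most $1.8^{-t-1}$. Since $|f_t''/f_t'|\le C$, the sum $\sum_{t<\tau}\log f_t'(\phi_{t+1})$ varies by at most a constant. Together with $1/2\le d\phi_\tau/ds\le2$, this shows that $d\phi_0/ds$ varies by at most a constant factor on the interval.

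By \eqref{eq:local}, the points of the interval that $G$ maps into a disc of radius $\nu$ have values of $\phi_0$ within $\nu$ of each other. They therefore occupy a fraction at most $C\nu$ of the interval. Summing over the intervals proves the claim. \hfill$\square$

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

Every game in the ball is within $r$ of $\bar\gamma_T$ in the norm $\|\cdot\|$, and its target is within $2r$. Theorem~\ref{thm:open}(i) applies to both.

\subsection{A line of costs with the same equilibrium}
Define the symmetric matrix $X_0^i$ by
\[
x^\top X_0^ix=\rho^{-4}\,v^{\circ\top}(\Gamma_0')_c^i\,v^\circ .
\]
In a reference stage, the $v^\circ$-component of the next state is $\rho^2v$ for all inputs. Hence $X_0^iB^i=0$ and $F^\top X_0^iF=(\Gamma_0')^i$ there.

For a game in the ball, let $\Pi^i$ be the orthogonal projector onto $\ker B_{T-1}^{i\top}$, and set
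\[
X^i=\Pi^iX_0^i\Pi^i,\qquad Z^i=F_{T-1}^\top X^iF_{T-1}.
\]
The reference matrix $B^i$ has full column rank, so $\Pi^i$ is continuous near it. We take $r$ small enough that $X\ne0$ and $\|Z-\Gamma_0'\|\le\eta_0$. This is the condition announced in the proof of Theorem~\ref{thm:open}.

Let $\gamma_s$ be $\gamma$ with the last two state weights replaced by
\[
Q_T^i+sX^i\qquad\text{and}\qquad Q_{T-1}^i-sZ^i .
\]
Equation \eqref{eq:gain} at time $T-1$ involves $P_T^i$ only through $B_{T-1}^{i\top}P_T^i$, and $B_{T-1}^{i\top}X^i=0$. Thus $K_{T-1}$ and $F_{T-1}$ do not depend on $s$. The two changes then cancel in \eqref{eq:value}, so $P_{T-1}$ does not depend on $s$ either. Consequently $K^*(\gamma_s)=K^*(\gamma)$, and $X,Z$ are constant along the line.

Let $\gamma_s'$ be the target of $\gamma_s$. There, $K_{T-1}$ and $F_{T-1}$ are multiplied by $1+\epsilon$. With $\epsilon'=2\epsilon+\epsilon^2$, the Riccati matrices of $\gamma_s'$ satisfy
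\begin{equation}\label{eq:mismatch}
P_{T-1}(s)=P_{T-1}(0)+\epsilon'sZ .
\end{equation}

\subsection{Conditioning on the line}
Fix all parameters except $Q_{T-1}$ and $Q_T$. This fixes $X$. Write $Q_T=Q^\perp+sX$, with $Q^\perp$ orthogonal to $X$. Then $Z$ is a function of $Q^\perp$ alone, and the shear
\[
(Q^\perp,s,Q_{T-1})\mapsto(Q^\perp,s,Q_{T-1}+sZ)
\]
preserves Lebesgue measure. Its first and third outputs label the line. Given the line, $s$ is therefore uniform on the interval in which the line meets the ball.

The line is traversed at bounded speed. The interval can thus be shorter than $T^{-2}$ only if $\gamma$ is within $CT^{-2}$ of the boundary of the ball. This has probability at most $CpT^{-2}/\sigma$, which is below $\delta/2$ for large $T$.

Cut each remaining interval into equal pieces of length between $T^{-2}/2$ and $T^{-2}$. We condition on the line, on the piece $I$ that contains $s$, and on the internal randomness of the method. Then $s$ is uniform on $I$, and $\widehat K$ is fixed. We shift the parameter so that $0\in I$.

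\subsection{Bounding the probability of success}
In $\gamma_0'$, the tuple $V_{T-1}=\cR_{T-1}(\Gamma_0)$ is within $\eta_0$ of $\Gamma_0$, because $h_d(1)=1$. For large $T$, the curve $V_{T-1}+s'Z$, $s'\in\epsilon'I$, is thus an $\eta_0$-segment. Let $G$ be the function in Proposition~\ref{prop:cost} for this segment, with $\tau=T-1$ and the stage maps of $\gamma_0'$. By \eqref{eq:complexcost} and \eqref{eq:mismatch}, the equilibrium value of $\cJ^1+\jj\cJ^2$ in $\gamma_s'$ is
\begin{equation}\label{eq:targetcost}
G(\epsilon's)+sH(X)+\text{constant}.
\end{equation}

Let $\nu=c\delta\le1$, and let $S$ be the set of $s\in I$ with $\cE(\gamma_s',\widehat K)\le\nu$. Suppose $S$ contains a point $s_0$. The equilibrium costs are at most $CT$ by Theorem~\ref{thm:open}(i), so $\cJ^1(\gamma_{s_0}',\widehat K)\le CT$. The state weights are at least $r$ times the identity. Hence the second moments of $x_{T-1}$ and $x_T$ under $\widehat K$ are at most $CT$. These moments do not depend on $s$, so each $\cJ^i(\gamma_s',\widehat K)$ varies by at most $C/T$ over $I$.

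Comparing with \eqref{eq:targetcost}, the set $G(\epsilon'S)$ lies in a disc of radius $\sqrt2\nu+C/T$, which is at most $2\nu$ for large $T$. Since $\lambda_1>\lambda$, for large $T$ we also have
\[
|\epsilon'I|\,\lambda_1^{T-1}\ge T^{-2}\lambda^{-T}\lambda_1^{T-1}\ge2 .
\]
Proposition~\ref{prop:cost}(ii) gives $|S|\le2C\nu|I|$. For small enough $c$, this is at most $\delta|I|/2$. Adding the probability of a short interval shows that $\Pr(\cE(\gamma',\widehat K)\le c\delta)\le\delta$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:degree}}\label{app:degree}

We construct a square matrix $\cL_t$ of order $D_t$ and matrices $\cM_t^i$, all affine in $\gamma$, and a constant matrix $E_t$. Whenever $\cL_t,\dots,\cL_T$ are invertible, they will satisfy
\begin{equation}\label{eq:realization}
P_t^i=Y_t^\top\cM_t^iY_t,\qquad Y_t=\cL_t^{-1}E_t .
\end{equation}

\textit{(Base case $t=T$).} Take $\cL_T$ and $E_T$ to be the identity of order $n_x$, and $\cM_T^i=Q_T^i$.

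\textit{(Recursion).} Given $x\in\bbR^{n_x}$, consider the following system in the unknowns $(x',x^+,u,z^0,z^1,\dots,z^N)$:
\begin{align*}
&x'=x,\qquad x^+=A_tx'+\textstyle\sum_iB_t^iu^i,\\
&\cL_{t+1}z^0=E_{t+1}x^+,\\
&\cL_{t+1}^\top z^i=\cM_{t+1}^iz^0,\quad i\in[N],\\
&R_t^iu^i+B_t^{i\top}E_{t+1}^\top z^i=0,\quad i\in[N].
\end{align*}
Let $\cL_t$ be its matrix and $E_tx$ its right-hand side. Since $E_{t+1}$ is constant, $\cL_t$ is affine in $\gamma$. Its order is
\[
D_t=(N+1)D_{t+1}+2n_x+Nn_u .
\]

Suppose that $\cL_{t+1},\dots,\cL_T$ are invertible. By \eqref{eq:realization}, the second and third lines give $E_{t+1}^\top z^i=P_{t+1}^ix^+$. The last line is then \eqref{eq:gain} applied to $x$. Eliminating all unknowns except $u$ yields
\[
\det\cL_t=\pm(\det\cL_{t+1})^{N+1}\det\Phi_t .
\]
By induction, $\gamma$ is regular exactly when every $\cL_t$ is invertible.

When $\cL_t$ is invertible as well, the solution has $x^+=F_tx$ and $u=-K_tx$. So $F_t$ and $-K_t$ are blocks of rows of $Y_t$. Marking the solution for a second vector $\tilde x$ by tildes, we can write \eqref{eq:value} as
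\[
\tilde x^\top P_t^ix=\tilde x'^\top Q_t^ix'+\tilde x^{+\top}E_{t+1}^\top z^i+\tilde u^{i\top}R_t^iu^i .
\]
The right-hand side is a bilinear form in the two solutions with coefficients affine in $\gamma$. Taking $\cM_t^i$ to be its matrix completes the recursion.

\textit{(Degrees).} Since $2n_x+Nn_u\le p$, we have $D_t\le2p(N+1)^{T-t}$. By Cramer's rule, each entry of $F_t$ and $K_t$ is a polynomial of degree at most $D_t$ divided by $\det\cL_t$. The state covariances obey $\Sigma_{t+1}=F_t\Sigma_tF_t^\top+W_t$, and the input covariances are $K_t^i\Sigma_tK_t^{i\top}$. Each term of a moment therefore contains at most two factors from each stage. A common denominator is
\[
\Delta=\prod_{t=0}^{T-1}(\det\cL_t)^2 .
\]
The degrees of $\Delta$ and of the numerators are at most $2\sum_{t<T}D_t\le8p(N+1)^T$. Finally, $\Delta$ is not the zero polynomial, because any game with $B=0$ and identity input weights is regular. \hfill$\square$

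\end{document}
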